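# Counting Best Responses Instead of Hypotheses: Learning to Collaborate under Coverable or Convex Rectangular Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI agent plays a known finite-horizon Markov game with a human whose fixed Markov policy lies in a hypothesis set. We define a type number $n$ that counts the AI policies needed to respond well to every hypothesis from every reachable situation, in the worst case over known side payments. For any hypothesis set with coverability $C$, we prove regret $\tilde O(\sqrt{CK\log n})$ in $K$ episodes, up to factors polynomial in the horizon and the number of AI actions. When $C$ is polynomially bounded, $\log n$ also characterizes the number of episodes needed to learn such responses under every side payment, up to polynomial factors and a polynomial change of accuracy. For statewise products of convex sets, including the set of all Markov policies, the exact type number alone gives $\sqrt K$ regret, with no coverability assumption. None of the bounds depends on the number of states or hypotheses. The algorithms are not computationally efficient.

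## 1 Introduction

An AI agent that works with an unfamiliar human has to learn how to respond to that person. A standard approach in ad hoc teamwork [26][2] starts from a hypothesis set $\mathcal H$ of human policies, and general regret bounds then grow with $\log|\mathcal H|$. This is unsatisfactory, since people can differ in enormously many ways that never change what the AI should do.

Li [18] proposed that regret should depend only on the number of *types* in $\mathcal H$. In that work, two policies have the same type when they have the same optimal value. Theorem 6 there states a bound in terms of this type number and the generalized eluder coefficient (GEC). We show in Section 7 that no algorithm satisfies that bound. Counting the distinct best responses for the given reward does not repair it.

In this paper we find a notion of type for which the proposal is true. The idea is to count best responses after an arbitrary *known side payment* $c(s,a)$ has been added to the AI's reward. Let $n(\varepsilon)$ be the worst-case number of policies needed to respond within $\varepsilon$ to every hypothesis, from every reachable situation. With horizon $H$, $A$ actions for the AI and $B$ for the human, we prove the following.

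1. **Regret (Theorem 9a).** For every hypothesis set with coverability $C$, the regret for the original reward is $\tilde O\big(H^{11/2}\sqrt{CAK\log 2n}\big)$, where $n=n(1/(H^2K))$.

2. **Characterization (Theorem 9b).** Let $m^*(\varepsilon)$ be the number of episodes needed to output such a Markov response, in the worst case over side payments. For every hypothesis set with coverability $C$,
$$\frac{\log(n(\varepsilon)/2)}{H\log B}\ \le\ m^*(\varepsilon)\ \le\ \mathrm{poly}(C,A,H,1/\varepsilon)\cdot\log 2n(\varepsilon'),$$
where $1/\varepsilon'=\mathrm{poly}(C,A,H,1/\varepsilon)$.

3. **The type number alone (Theorem 13).** If $\mathcal H$ is a statewise product of convex sets, the regret is $\tilde O\big(A^2H^6\log(2n(0))\sqrt K\big)$ in every game.

4. **Necessity (Section 7).** The first bound fails if side payments are omitted from the count. It also fails if coverability is replaced by the GEC.

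The proof of Theorem 9 has two parts. First, best responses under side payments allow a binary search for the AI's action gaps in all states at once. Few types therefore give few candidate gap functions. Second, refunding the true gaps to the AI makes all its policies equally good. The failure of a candidate to do so is an advantage function for another known side payment, so it too lies in a small class and can be tested. This replaces Bellman completeness.

The lower bound in item 2 concerns the stated learning goal, and not regret for a single reward. We have not optimized the powers of $H$.

## 2 Related Work

**Types in ad hoc teamwork:** Reasoning over hypothesized behaviors is studied in [2]. Minimum coverage sets [23] collect the best responses needed for all teammates. The question of a regret bound in terms of a type number is from [18].

**Estimation complexity:** Model-based bounds through the GEC [28][20] or the decision-estimation coefficient [9] pay for the size of the model class. Chen et al. [7] introduce the fractional covering number, prove the lower bound that we adapt, and close this gap up to polynomial factors for convex model classes. Markov models generally do not form a convex class in their sense. Liu, Wei and Zimmert [19] aggregate models, at the price of convexifying each group. Our type number is a fractional covering number maximized over rewards, and Theorem 9 needs no convexity.

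**Coverability:** The condition and its potential argument are due to Xie et al. [27]. Earlier guarantees under it use a Bellman complete value class [27], a small model class [5], value and density ratio classes [4], or a value class and a simulator [21]. We assume none of these.

**Policy-based learning:** A small class containing an optimal policy does not suffice in general, even with constant coverability or exploratory resets [15][17]. Positive results restrict the policy class under all possible dynamics [13][16], or are exponential in a rank parameter [24]. Theorem 9 shows that a count of optimal policies does suffice under coverability when it is robust to side payments.

**Techniques:** The penalized objective follows Maximize to Explore (MEX) [20]. Lemma 1 combines the performance difference lemma [14] with Murphy's regret representation [22]. Recovering value differences from choices goes back to [12], and [3] identifies rewards by varying the task. We also use action centering [11], a loss with an auxiliary regressor [6], and exploration rewards built from candidate functions, as in [8].

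## 3 Prerequisite

### 3.1 Episodic Finite Horizon Markov Game

The finite state space is layered, $S=S_1\sqcup\dots\sqcup S_H$, with a fixed initial state. The AI and the human have action sets $\mathcal A$ and $\mathcal B$ of sizes $A,B\ge2$. The kernel $\mathbb P(\cdot|s,a,b)$ and the reward $r(s,a,b)\in[0,1]$ are known. A discount factor can be absorbed into $r$.

Policies are Markov and may be randomized. We write $\mu,\nu,\beta$ for AI policies and $\pi$ for human policies. The policy $\nu\oplus_h\mu$ follows $\nu$ before step $h$ and $\mu$ from step $h$ on.

The human uses a fixed unknown $\pi^*\in\mathcal H$. If the AI plays $\nu^k$ in episode $k$, its regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big[\max_\mu V_r(\mu,\pi^*)-V_r(\nu^k,\pi^*)\Big],$$
where $V_r$ is the expected total reward. Our algorithms observe only states and rewards. Our lower bounds also allow the human's actions to be observed.

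The symbols $\lesssim$ and $O$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log(2AHCK/(\varepsilon\delta))$, over those parameters that are present.

### 3.2 Tasks, Gaps and Advantages

A *task* is a reward $u=\kappa r+c$, with $\kappa\ge0$ and a side payment $c:S\times\mathcal A\to\mathbb R$. Its *size* is $\|u\|=\kappa+\|c\|_\infty$. The AI can compute the return of every task from one trajectory. The human's policy does not depend on the task.

For a human policy $\pi$ and a function $\chi$ on $S\times\mathcal A$, put
$$\langle\mu,\chi\rangle_\pi=\mathbb E^{\mu,\pi}\sum_{h=1}^H\chi(s_h,a_h),\qquad \|\chi\|_\pi=\max_\mu\,\langle\mu,|\chi|\rangle_\pi .$$
Fix a deterministic *baseline* policy $\beta$. The *gap function* and the *advantage function* of a task are
$$g_{u,\pi}(s,a)=V^*_{u,\pi}(s)-Q^*_{u,\pi}(s,a),\qquad D_{u,\pi}(s,a)=Q^\beta_{u,\pi}(s,a)-V^\beta_{u,\pi}(s).$$
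Both are bounded in absolute value by $2H\|u\|$, and $D_{u,\pi}$ is linear in $u$. When $\pi=\pi^*$ we drop it from the notation and write $\|\cdot\|_*$ for the seminorm. We write $V_u^*$ for the optimal value at the initial state.

**Lemma 1.** *The following hold for every human policy.*

*(i) $V_w(\mu)=V_w(\beta)+\langle\mu,D_w\rangle$ for every task $w$ and policy $\mu$.*

*(ii) Suppose $\min_a g(s,a)=0$ for all $s$. Then $D_{u+g}=0$ if and only if $g=g_u$. In that case $V_{u+g}(\beta)=V_u^*$.*

**Proof.** Part (i) follows by telescoping $V^\beta_w$ along a trajectory of $\mu$.

For (ii), average rewards and transitions over the human's action. Then $D_{u+g}=0$ holds exactly when some $V$ satisfies $u(s,a)+\mathbb PV(s,a)=V(s)-g(s,a)$ for all $(s,a)$. Such a $V$ is the value function of $\beta$ for $u+g$. Maximizing over $a$ shows that it is also the optimal value function for $u$, so $g=g_u$. Conversely, the optimal value function solves the equation when $g=g_u$. □

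### 3.3 Maximize to Explore over Gap Functions

The algorithm uses finite sets of candidates, which Sections 5 and 6 construct from the type number.

**Definition 2.** ***(Covers)*** *Fix $L\ge1$ and $\alpha>0$.*

- *A gap cover $\mathcal G(u)$ is a set of at most $e^L$ functions $g$ with values in $[0,2H\|u\|]$ and $\min_ag(s,a)=0$, one of which satisfies $\|g-g_u\|_*\le\alpha\|u\|$.*
- *An advantage cover $\mathcal D(w)$ is a set of at most $e^L$ functions $\phi$ with $|\phi|\le2H\|w\|$, one of which satisfies $\|\phi-D_w\|_*\le\alpha\|w\|$.*

*Elements satisfying these error bounds are called accurate.*

An *epoch* takes a task $u_0$ of size at most 1, a baseline $\beta$, a length $m$, a weight $\theta\in\{0,1/3\}$ and a parameter $\eta>0$. It forms
$$\mathcal D_0=\bigcup_{g\in\mathcal G(u_0)}\mathcal D(u_0+g),\qquad u_\phi=\theta u_0+|\phi|\quad(\phi\in\mathcal D_0),$$
$$\mathcal W=\{u_0+g:g\in\mathcal G(u_0)\}\cup\{u_\phi+f:\phi\in\mathcal D_0,\ f\in\mathcal G(u_\phi)\},$$
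together with a cover $\mathcal D(w)$ for each $w\in\mathcal W$. The task $u_\phi$ pays the AI for visiting places where a candidate gap function may be wrong.

Successively, $\|u_0+g\|\le3H$, $\|u_\phi\|\le7H^2$, and $\|w\|\le21H^3$ on $\mathcal W$. Put $M=42H^4$. It bounds every $D_w$, every element of $\mathcal D(w)$, and every $Y_k(w)$ below.

The epoch uses $2m$ episodes.

1. Play $\beta$ for $m$ episodes. Let $\hat v(w)$ be the average return of each $w\in\mathcal W$.

2. For $k=1,\dots,m$, use the records $(z_j,Y_j)$ of earlier rounds to define
$$\ell_k(w)=\max_{\phi\in\mathcal D(w)}\sum_{j<k}\big[2\phi(z_j)Y_j(w)-\phi(z_j)^2\big].$$
Choose $\phi_k\in\mathcal D_0$ and $f_k\in\mathcal G(u_{\phi_k})$ to maximize
$$\hat v(u_\phi+f)-\eta\Big[\ell_k(u_\phi+f)+\sum_{j<k}\phi(z_j)^2\Big],$$
and call the maximum $F_k$. Let $\mu^k$ be deterministic with $f_k(s,\mu^k(s))=0$.

   Draw $h\in\{1,\dots,H\}$ and $\sigma\in\{\pm1\}$ uniformly and independently. Play $\mu^k\oplus_{h+1}\beta$ if $\sigma=1$, and $\mu^k\oplus_h\beta$ otherwise. Record
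$$z_k=(s_h,\mu^k(s_h)),\qquad Y_k(w)=2\sigma\sum_{t\ge h}w(s_t,a_t,b_t).$$

3. Let $g_k$ minimize $\ell_k(u_0+g)$ over $\mathcal G(u_0)$, and let $\hat k$ minimize $F_k$. Output a deterministic $\beta'$ with $g_{\hat k}(s,\beta'(s))=0$.

Given policies $\mu^1,\dots,\mu^m$, write $\Sigma_k(\chi)=\frac1H\sum_{j<k}\langle\mu^j,\chi^2\rangle$.

**Definition 3.** ***(Decoupling)*** *Given $m$ and $\Lambda\ge1$, a set of functions bounded by $M$ has decoupling coefficient $d\ge1$ if, for all policies $\mu^k$ and all $\chi_k$ in the set,*
$$\sum_{k=1}^m\langle\mu^k,|\chi_k|\rangle\le H\sqrt{d\Big(\sum_{k=1}^m\Sigma_k(\chi_k)+mM^2\Lambda\Big)}.$$

**Proposition 4.** *Let $\Lambda=4L+\log(10/\delta)$. Suppose the sets used in an epoch are covers and $\mathcal D_0\cup\{D_w:w\in\mathcal W\}$ has decoupling coefficient $d$. Set*
$$\Gamma=M^2(\Lambda+m\alpha),\qquad\rho=H\sqrt{d\Gamma/m},\qquad\eta=\rho/\Gamma,$$
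*and let $R(\mu)=V^*_{u_0}-V_{u_0}(\mu)$. With probability at least $1-\delta$, for all $\nu$ and $h$:*

*(a) If $\theta=0$, then $R(\nu\oplus_h\beta')\le R(\nu)+O(\rho)$.*

*(b) If $\theta=1/3$, then $R(\nu\oplus_h\beta')\le2R(\nu)+O(\rho)$ and $\sum_kR(\mu^k)\lesssim m\rho$.*

*Now run epochs with $u_0=r$, $\theta=1/3$ and $m=1,2,4,\dots$, using each output as the next baseline. If the hypotheses hold in every epoch, then with probability at least $1-K\delta$,*
$$\mathrm{Reg}(K)\lesssim H^5\sqrt d\,\big(\sqrt{K\Lambda}+K\sqrt\alpha\big).\tag{1}$$

**Proof.** See Appendix 8.2. □

## 4 Classifying Humans by the Responses They Require

### 4.1 Perfect Responses

**Definition 5.** ***(Perfect response)*** *A policy $\mu$ is $\varepsilon$-perfect for $(u,\pi)$ if*
$$V_u(\nu\oplus_h\mu,\pi)\ge V_u(\nu,\pi)-\varepsilon\qquad\text{for all }\nu\text{ and }h.$$

In words, handing control to $\mu$ at any step costs at most $\varepsilon$. Equivalently,
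$$\mathbb E^{\nu,\pi}\big[V^*_{u,\pi}(s_h)-V^\mu_{u,\pi}(s_h)\big]\le\varepsilon\qquad\text{for all }\nu\text{ and }h.$$
A best response computed by dynamic programming is $0$-perfect.

### 4.2 Type Number

**Definition 6.** ***(Type number)*** *The type number $n(\varepsilon)$ of $\mathcal H$ is the least real $n$ with the following property. For every task $u$ with $\|u\|\le1$, there is a distribution $p_u$ over AI policies such that*
$$p_u\{\mu:\mu\text{ is }\varepsilon\text{-perfect for }(u,\pi)\}\ge1/n\qquad\text{for all }\pi\in\mathcal H.$$

The minimum exists by compactness. Let $\psi_u$ be a dynamic programming oracle for the task $u$. The uniform distribution on its outputs gives
$$n(\varepsilon)\le n(0)\le\max_u|\psi_u(\mathcal H)|\le\min\{|\mathcal H|,A^{|S|}\}.$$
All our upper bounds therefore also hold with the plain count $\max_u|\psi_u(\mathcal H)|$. The collection of responses may change completely from one task to another. Only its size matters.

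## 5 Regret Analysis for Coverable Hypothesis Sets

In this section $\mathcal H$ may be finite or infinite and need have no product or convex structure.

### 5.1 Coverability

**Definition 7.** ***(Coverability [27])*** *The coverability of $\mathcal H$ is*
$$C=\sup_{\pi\in\mathcal H}\ \max_h\sum_{s\in S_h,\,a}\max_\mu\ \Pr{}^{\mu,\pi}(s_h=s,\ a_h=a).$$

It is at most $A|S|$, and can be small even when $S$ is huge. Each hypothesis may visit a different part of the state space.

### 5.2 From Types to Covers

**Lemma 8.** *Let $\varepsilon\in(0,1]$, $I=1+\lceil\log_2(1/\varepsilon)\rceil$ and $J=HAI$, and let $N\ge3$ be an integer. For any task and baseline, one can draw a gap cover or an advantage cover, without interacting with the human, with*
$$L=J\log N,\qquad\alpha=48AH^3I\varepsilon.$$
*For each $\pi^*\in\mathcal H$, the probability that it lacks an accurate element is at most $Je^{-N/n(\varepsilon)}$.*

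**Proof.** *Gap covers.* The zero task is trivial, so scale to $\|u\|=1$. Fix an action $a_0$ and put
$$\Delta_a(s)=Q_u^*(s,a)-Q_u^*(s,a_0)\in[-2H,2H].$$
For each layer $h$ and each $a\ne a_0$, we search for $\Delta_a$ on all of $S_h$ at once.

Start from $y_0=0$ and let $\omega_i=2H\cdot2^{-i}$. In round $i=0,\dots,I-1$, form a task $u^{(i)}$ by adding to $u$ a payment on layer $h$ only. The payment is $-y_i(s)$ for action $a$, zero for $a_0$, and $-2H$ for the other actions. Draw $N$ independent policies from $p_{u^{(i)}/3H}$. For each drawn $\mu$, create a branch with
$$y_{i+1}(s)=\begin{cases}y_i(s)+\omega_{i+1}&\text{if }\mu(a|s)\ge1/2,\\ y_i(s)-\omega_{i+1}&\text{otherwise.}\end{cases}$$
Since $|y_i|\le2H$, we have $\|u^{(i)}\|\le3H$, as the draw requires.

Choose one leaf from each of the $H(A-1)$ trees. Let $\hat\Delta_a=y_I$ on the corresponding layer, let $\hat\Delta_{a_0}=0$, and set
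$$g(s,a)=\min\Big\{2H,\ \max_{a'}\hat\Delta_{a'}(s)-\hat\Delta_a(s)\Big\}.$$
These choices give at most $N^J$ functions, which form $\mathcal G(u)$.

In each tree, follow at every round the first drawn policy that is $3H\varepsilon$-perfect for $(u^{(i)},\pi^*)$. All these policies exist except with probability $Je^{-N/n(\varepsilon)}$. For the policy $\mu$ followed in round $i$, let
$$\gamma_i(s)=\sum_{a'}\mu(a'|s)\,g_{u^{(i)}}(s,a').$$
Perfection gives $\mathbb E^\nu\gamma_i(s_h)\le3H\varepsilon$ for every $\nu$.

The payment does not change values after layer $h$. Relative to $a_0$, action $a$ is thus worth $\Delta_a-y_i$, and every other action is worth at most zero. If the update moves away from $\Delta_a(s)$, then $\mu$ puts probability at least $1/2$ on actions with gap at least $|\Delta_a(s)-y_i(s)|$. In that case $|\Delta_a(s)-y_i(s)|\le2\gamma_i(s)$. Otherwise the new error is $\big||\Delta_a(s)-y_i(s)|-\omega_{i+1}\big|$. In both cases induction gives
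$$|\Delta_a-y_i|\le\omega_i+2\sum_{j<i}\gamma_j .$$
Hence $\mathbb E^\nu|\Delta_a-\hat\Delta_a|(s_h)\le8HI\varepsilon$. Since $|g-g_u|\le2\sum_a|\hat\Delta_a-\Delta_a|$, we obtain $\|g-g_u\|_*\le16AH^2I\varepsilon$.

*Advantage covers.* Given $w$, let $c(s,a)=2H\|w\|\,\mathbf 1\{a\ne\beta(s)\}$. Then $D_{w-c}=D_w-c\le0$. So $\beta$ is optimal for $w-c$, and $D_w=c-g_{w-c}$. Take the functions $c-g$ for $g\in\mathcal G(w-c)$, clipped to $[-2H\|w\|,2H\|w\|]$. Since $\|w-c\|\le3H\|w\|$, one of them has error at most $\alpha\|w\|$. □

### 5.3 Main Theorem: Coverable Hypothesis Sets

Let $m^*(\varepsilon)$ be the least $m$ with the following property. For every known task $u$ with $\|u\|\le1$, some learner uses at most $m$ episodes and, for every $\pi^*\in\mathcal H$, outputs an $\varepsilon$-perfect Markov policy with probability at least $1/2$.

**Theorem 9.** *Let $\mathcal H$ have coverability $C$, let $\pi^*\in\mathcal H$, and let $\varepsilon,\delta\in(0,1]$.*

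*(a) For every $K$ there is a learner such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le\tilde O\Big(H^{11/2}\sqrt{CA}\,\big(\sqrt{K\log 2n(\varepsilon)}+HK\sqrt\varepsilon\big)\Big).$$
*For $\varepsilon=1/(H^2K)$, this is $\tilde O\big(H^{11/2}\sqrt{CAK\log2n(\varepsilon)}\big)$.*

*(b) For some $\varepsilon'=\tilde\Omega\big(\varepsilon^2/(CAH^{13})\big)$,*
$$\frac{\log(n(\varepsilon)/2)}{H\log B}\ \le\ m^*(\varepsilon)\ \le\ \tilde O\Big(\frac{CAH^{11}}{\varepsilon^2}\log2n(\varepsilon')\Big).$$

**Proof.** *Covers.* An epoch constructs at most $4e^{3L}=4N^{3J}$ covers. Draw each by Lemma 8 with fresh randomness, taking $N=t^2$ with $t=\lceil7Jn(\varepsilon)/\delta\rceil$. Then
$$N/n(\varepsilon)\ge7Jt\ge\log(4JN^{3J}/\delta).$$
So all the covers are valid with probability at least $1-\delta$. We have $\Lambda=\tilde O(HA\log2n(\varepsilon))$ and $\alpha=\tilde O(AH^3\varepsilon)$. By Lemma 16, we may take $d=2C(1+\log^+(m/\Lambda))$.

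*Part (a).* Use $d=2C(1+\log K)$ in every epoch, replace $\delta$ by $\delta/(2K)$, and apply (1).

*Upper bound in (b).* Run one epoch with $\theta=0$, $\delta=1/4$ and any baseline, drawing the covers at accuracy $\varepsilon'$. For a parameter $x\ge1$, choose $\varepsilon'$ so that $\alpha\le1/x$, and put $m=\lceil x\Lambda\rceil$. By Proposition 4(a), with probability at least $1/2$ the output is perfect up to
$$O(\rho)=O\Big(H^5\sqrt{C\log(2x)/x}\Big).$$
This is at most $\varepsilon$ for some $x=\tilde O(CH^{10}/\varepsilon^2)$. The stated values of $\varepsilon'$ and $2m$ follow.

*Lower bound in (b).* We use the change of measure idea of [7]. Fix a task and a successful learner using $m$ episodes. Let $p_u$ be the law of its output when the human acts uniformly at random.

Under any $\pi$, each transcript is at most $B^{Hm}$ times as likely as under uniform play, because the game and the learner contribute the same factors. So $p_u$ gives probability at least $B^{-Hm}/2$ to the $\varepsilon$-perfect policies for each $\pi\in\mathcal H$. Hence $n(\varepsilon)\le2B^{Hm^*(\varepsilon)}$. □

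Consider any family of problems in which $C$, $A$, $H$ and $\log B$ are polynomial in a size parameter. By part (b), $m^*(\varepsilon)$ is polynomial in that parameter and $1/\varepsilon$ **if and only if** $\log n(\varepsilon)$ is.

**Remark 10.** The dependence on $C$, $K$ and $\log n$ in part (a) is optimal up to logarithmic factors. For large $K$, there are Bernoulli contextual bandits with $k$ arms and $N\ge k$ hypotheses that force regret $\Omega(\sqrt{kK\log N/\log k})$ [1]. Let the AI choose the arm through a binary tree, and let the human supply the reward. This gives $A=2$, $H=O(\log k)$, $C=O(k)$ and $n(0)\le N$.

**Example 11.** Let $\mathcal H$ contain all Markov policies, and let $r(s,a,b)=b\in\{0,1\}$. Suppose the human steers the game, except that the AI sometimes restarts it from one of $k$ known distributions:
$$\mathbb P(\cdot|s,a,b)=(1-\lambda)P_0(\cdot|s,b)+\lambda\sum_{i=1}^k\varphi(i|s,a)\,q_{h,i}\qquad(s\in S_h).$$
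Here $P_0$ and $\varphi$ are arbitrary kernels. For each $\pi$, the state distributions at a given step are dominated by a sum of at most $1+kH$ fixed distributions. Thus $C\le A(1+kH)$.

In any task, the optimal actions depend on $\pi$ only through the $kH$ numbers $\mathbb E_{q_{h,i}}V^*$. Rounding them gives $\log n(\varepsilon)\le kH\log(1+2H^2/\varepsilon)$. By contrast, the optimal value functions on the last layer range over all of $[0,1]^{S_H}$.

## 6 Regret Analysis for Rectangular Hypothesis Sets

We now assume $\mathcal H=\prod_s\mathcal H_s$, where each $\mathcal H_s\subseteq\Delta(\mathcal B)$ is nonempty and convex. No coverability bound is assumed.

Fix $\pi_0$ in the relative interior of $\mathcal H$. All relative interior points have the same maximal support. We discard the states that no AI policy reaches under $\pi_0$, since they are unreachable under every hypothesis.

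### 6.1 Replacing the Human by a Side Payment

**Lemma 12.** *For every baseline $\beta$ there is a linear space $E$ of functions on $S\times\mathcal A$, all vanishing at the pairs $(s,\beta(s))$, such that*
$$\dim E\le A^2H\log_2n(0)$$
*and $D_{w,\pi}-D_{w,\pi_0}\in E$ for every task $w$ and every $\pi\in\mathcal H$.*

**Proof.** *The space.* Let $\zeta$ be a direction parallel to the affine hull of $\mathcal H_s$. For $\kappa\in\mathbb R$ and $V\in\mathbb R^S$, define a function supported on the state $s$ by
$$\xi_s(\zeta,\kappa,V)(s,a)=\sum_b\zeta(b)\big[\kappa r(s,a,b)+\mathbb PV(s,a,b)\big].$$
Let $X_s$ be the span of these functions, so $\dim X_s\le A$. Let $T$ be the linear map $\xi\mapsto D_{\xi,\pi_0}$, and put $E=\sum_sTX_s$.

For $w=\kappa r+c$, let $\xi=\sum_s\xi_s(\pi(s)-\pi_0(s),\kappa,V^\beta_{w,\pi})$. The Bellman equations give $Q^\beta_{w,\pi}=Q^\beta_{w+\xi,\pi_0}$. Therefore
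$$D_{w,\pi}-D_{w,\pi_0}=T\xi\in E.\tag{2}$$

*One task exposes a large part of $E$.* Choose states $x_1,\dots,x_p$ greedily, with $TX_{x_i}\not\subseteq\sum_{j<i}TX_{x_j}$, until these spaces span $E$. Then $p\ge\dim E/A$. For each $i$, some direction $\zeta_i$ makes the linear map
$$(\kappa,V)\longmapsto T\xi_{x_i}(\zeta_i,\kappa,V)\quad\text{modulo }\sum_{j<i}TX_{x_j}$$
nonzero. Pick $(\kappa,V)$ with $\kappa>0$ outside the finitely many kernels. The $p$ vectors $T\xi_{x_i}(\zeta_i,\kappa,V)$ are then linearly independent.

Choose $c$ so that $w=\kappa r+c$ has $V^\beta_{w,\pi_0}=V$. By (2), the derivative of $\pi\mapsto D_{w,\pi}$ at $\pi_0$ has these $p$ vectors in its range. So it has $p$ linearly independent rows, indexed by state-action pairs. At least $q\ge p/(AH)$ of them share a layer $h$ and an action $a$. Call their states $s^1,\dots,s^q$. The rows are nonzero, so $a\ne\beta(s^i)$.

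*Counting responses.* By independence, every sign pattern of
$$\big(D_{w,\pi}(s^i,a)-D_{w,\pi_0}(s^i,a)\big)_{i\le q}$$
occurs for some $\pi$ in the relative interior of $\mathcal H$. Modify $w$ by charging $D_{w,\pi_0}(s^i,a)$ at each $(s^i,a)$, nothing for baseline actions, and $2H\|w\|+1$ for all other pairs.

After layer $h$, the baseline is optimal for the modified task. At $s^i$, the unique optimal action is $a$ if the sign is positive and $\beta(s^i)$ if it is negative. Each $s^i$ is reachable, so the $2^q$ hypotheses have disjoint sets of $0$-perfect responses. Scaling the task to size 1 gives $n(0)\ge2^q$, and $q\ge\dim E/(A^2H)$. □

### 6.2 Main Theorem: Rectangular Hypothesis Sets

**Theorem 13.** *Let $\mathcal H$ be a statewise product of convex sets, with $\pi^*\in\mathcal H$. For every $K$ and $\delta\in(0,1)$ there is a learner such that, with probability at least $1-\delta$,*
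$$\mathrm{Reg}(K)\le\tilde O\big(A^2H^6\log(2n(0))\sqrt K\big).$$

**Proof.** Put $d_0=A^2H\log_2(2n(0))$ and $\alpha=1/K$. In each epoch take the space $E$ for the current baseline. Every $v\in E$ vanishes on baseline actions, so $D_{v,\pi}=v$ for all $\pi$.

Fix a task $u$. By Lemmas 1 and 12, there is $v\in E$ with
$$0=D_{u+g_u,\pi^*}=D_{u+g_u,\pi_0}+v=D_{u+v+g_u,\pi_0}.$$
It satisfies $\|v\|_\infty\le6H^2\|u\|$. Lemma 1(ii) now gives
$$g_{u,\pi^*}=g_{u+v,\pi_0}.$$
Thus the unknown human creates the same gaps as the known policy $\pi_0$ with a side payment from $E$.

Consider all $v'\in E$ with $\|v'\|_\infty\le6H^2\|u\|$ and $g_{u+v',\pi_0}\le2H\|u\|$. This set contains $v$. Take a maximal subset that is $\alpha\|u\|/(2H^2)$-separated in the supremum norm, and let $\mathcal G(u)$ consist of the corresponding functions $g_{u+v',\pi_0}$. Gaps are $2H$-Lipschitz in the side payment, so one element is accurate. A volume bound gives at most $(1+24H^4/\alpha)^{d_0}$ elements.

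For each such $g$ we have $D_{u+g,\pi_0}=-v'$, so $D_{u+g,\pi^*}\in E$ by Lemma 12. Hence $D_w\in E$ for all $w\in\mathcal W$. Let $\mathcal D(w)$ be an $\alpha\|w\|/H$-net of the ball of radius $2H\|w\|$ in $E$.

We may take $L=d_0\log(1+24H^4/\alpha)$. Lemma 17 gives $d=2d_0\log(1+K)$. Substituting into (1), with $\delta/K$ in place of $\delta$, proves the theorem. □

We do not know whether Theorem 13 has an analogue with an approximate type number in place of $n(0)$.

## 7 Counterexamples

The GEC [28][18] is at most $d$ if all sequences $\pi^k\in\mathcal H$, with best responses $\mu^k$, satisfy
$$\sum_{k\le K}\big[V_r(\mu^k,\pi^k)-V_r(\mu^k,\pi^*)\big]\le\sqrt{d\cdot\mathrm{Err}}+\sqrt{dHK}.$$
Here $\mathrm{Err}=\sum_k\sum_{j<k}\langle\mu^j,\mathsf h_k^2\rangle$, and $\mathsf h_k^2(s,a)\in[0,1]$ is the squared Hellinger distance between the next-state laws under $\pi^k$ and $\pi^*$.

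In both games below, the only reward is 1 at a final winning state. The human plays a fixed action wherever none is specified. The first game is a two-player form of the rich-observation lock of [24][15].

**Proposition 14.** ***(Side payments are needed)*** *For each $T\ge2$ there is a game with $A=2$ and $H=2T+2$, and a finite $\mathcal H$, such that:*

- *the coverability is at most 8 and the GEC is $O(H\log2K)$;*
- *every hypothesis has optimal value 1;*
- *a set of $2^T$ policies contains a $0$-perfect response for $r$ to every hypothesis.*

*Nevertheless, for $K\le2^T/4$, every learner has expected regret at least $K/2$ against some hypothesis.*

**Proof.** Let $N=T4^T$. A hypothesis consists of a key in $\{0,1\}^T$ and sets $G_1,\dots,G_T\subset\{1,\dots,N\}$ of size $N/2$.

The human first draws $x_1$ uniformly from $G_1$. At state $(t,x_t)$ the AI chooses $a_t$, which leads to $(t,x_t,a_t)$. Call the stage passed if $x_t\in G_t$ and $a_t$ is the $t$-th key bit. For $t<T$, the human draws $x_{t+1}$ uniformly from $G_{t+1}$ after a pass, and from its complement otherwise. At $t=T$, the human sends the game to the winning state exactly after a pass.

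Playing the key is optimal in every state and wins surely. Each value of $x_t$ has probability at most $2/N$, so $C\le8$.

The $k$-th prediction error is at most $\langle\mu^k,\tau_k\rangle$, where $\tau_k$ is the total variation distance between the next-state laws. Since $\tau_k^2\le2\mathsf h_k^2$, Lemma 16 with $M=\Lambda=1$ gives the GEC bound.

Now draw the hypothesis uniformly. Generate $x_t$ by applying a fixed uniformly random bijection, one for each stage, to a pair consisting of a membership bit and a fresh uniform index in $\{1,\dots,N/2\}$. Except with probability $TK^2/N\le1/16$, the $K$ indices at each stage are distinct.

On this event, each observation is uniform over the values not yet seen at its stage, whatever the key. Until the first win, each episode therefore only rules out one key. The probability of ever winning is at most $1/16+K2^{-T}<1/2$, so the expected regret is at least $K/2$. □

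The type number of [18] equals 1 in this game. Theorem 6 there would give regret $\mathrm{poly}(T)\sqrt K$ at $K=2^T/4$, which is impossible for large $T$. Duplicating AI actions and taking a discount factor close to 1 puts the game in the format of that paper. The proof in [18] replaces a union bound over hypotheses by one over types, although hypotheses of the same type can have different likelihoods.

**Proposition 15.** ***(The GEC does not suffice)*** *For each $T\ge2$ there is a game with $A=2$ and $H=T+5$, and a finite $\mathcal H$, with $n(0)\le2^T$ and GEC at most 3. For $K\le2^T/4$, every learner has expected regret at least $3K/4$ against some hypothesis.*

**Proof.** We use Shamir's secret sharing [25]. Let $q=2^T$. A hypothesis is a polynomial $P$ over $\mathbb F_q$ of degree at most $q/4$. Its coefficient of $X^{q/4}$ names a leaf of a binary tree of depth $T$.

The game draws a uniform $x\in\mathbb F_q$, the human plays $P(x)$, and the next state records $(x,P(x))$. The game then forgets this pair and moves to the root of the tree. The AI walks to a leaf, where the human grants a win exactly if it is the named one.

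The AI cannot affect transitions before the tree. In every task, its optimal actions thus depend on $P$ only through the named leaf. Hence $n(0)\le q$.

Distinct hypotheses disagree at three quarters or more of the points $x$. If $j$ of the guesses $\pi^k$ are wrong, the total prediction error is at most $j$, while $\mathrm{Err}\ge\frac38j(j-1)$. So $j\le1+\sqrt{3\,\mathrm{Err}}$, and the GEC is at most 3.

For uniform $P$, any $q/4$ evaluations are independent of the named leaf. The probability of finding it in $K$ episodes is therefore at most $K/q\le1/4$. □

This example also shows that Theorem 13 does not extend to arbitrary hypothesis sets.

## 8 Appendix

### 8.1 Lemmas

The first lemma is the potential argument of [27], with an adjustable threshold.

**Lemma 16.** *Under coverability $C$, for any $M>0$ and $\Lambda\ge1$, the set of all functions bounded by $M$ has decoupling coefficient $2C(1+\log^+(m/\Lambda))$.*

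**Proof.** For a state-action pair $z$, let $q_k(z)$ be its visit probability under $\mu^k$, divided by $H$. Let $\bar q(z)$ be the maximum of this quantity over all policies, so $\sum_z\bar q(z)\le C$. Put $N_k=\sum_{j<k}q_j$. We split the sum $\sum_{k,z}q_k(z)|\chi_k(z)|$ in two.

The terms with $N_k(z)<\Lambda\bar q(z)$ have total weight at most $\min\{2\Lambda C,m\}$. They contribute at most $\sqrt{2C\,mM^2\Lambda}$.

For the other terms with $\bar q(z)>0$, we have $q_k\le N_k$, and so $q_k^2/N_k\le2\bar q\log(N_{k+1}/N_k)$. These quantities sum to at most $2C\log^+(m/\Lambda)$. By Cauchy–Schwarz, the terms contribute at most
$$\sqrt{2C\log^+(m/\Lambda)\sum_k\Sigma_k(\chi_k)}.$$
Add the two bounds and apply Cauchy–Schwarz once more. □

**Lemma 17.** *Let $E$ be a linear space of dimension at most $d_0$, where $1\le d_0\le\Lambda$. The functions in $E$ bounded by $M$ have decoupling coefficient $2d_0\log(1+m)$.*

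**Proof.** The case $E=\{0\}$ is trivial. Otherwise John's theorem gives a quadratic form $q_0$ on $E$ with $\|v\|_\infty^2\le q_0(v)\le d_0\|v\|_\infty^2$. Let $q_k(v)=\langle\mu^k,v^2\rangle/H$, which is at most $q_0(v)$. Put $G_k=q_0+\sum_{1\le j<k}q_j$ and $t_k=\mathrm{tr}(G_k^{-1}q_k)$.

The eigenvalues of $G_k^{-1}q_k$ lie in $[0,1]$. Therefore
$$\sum_kt_k\le2\log\frac{\det G_{m+1}}{\det G_1}\le2d_0\log(1+m).$$
Also,
$$\frac{\langle\mu^k,|\chi_k|\rangle}H\le\sqrt{q_k(\chi_k)}\le\sqrt{t_kG_k(\chi_k)}\le\sqrt{t_k\big(\Sigma_k(\chi_k)+M^2\Lambda\big)}.$$
Sum over $k$ and apply Cauchy–Schwarz. □

We will use the following observation several times. For $k\le m$,
$$|\chi|\le2M\ \text{ and }\ \|\chi\|_*\le\alpha M\quad\Longrightarrow\quad\Sigma_k(\chi)\le2m\alpha M^2.\tag{3}$$

**Lemma 18.** *In the setting of Proposition 4, with probability at least $1-\delta$, all $k\le m$, $w\in\mathcal W$ and $\phi\in\mathcal D_0$ satisfy $|\hat v(w)-V_w(\beta)|\le\rho$ and*
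$$\tfrac12\Sigma_k(D_w)-36\Gamma\le\ell_k(w)\le2\Sigma_k(D_w)+36\Gamma,$$
$$\tfrac12\Sigma_k(\phi)-36\Gamma\le\sum_{j<k}\phi(z_j)^2\le2\Sigma_k(\phi)+36\Gamma.$$

**Proof.** Let $\mathbb E_j$ denote expectation given the past before round $j$. By construction, $\mathbb E_j\chi(z_j)=\langle\mu^j,\chi\rangle/H$ and $\mathbb E_j[Y_j(w)\mid z_j]=D_w(z_j)$.

We use Freedman's inequality [10] in the following form. Suppose $|X_j-\mathbb E_jX_j|\le1/\lambda$. Then, except with probability $2e^{-\Lambda}$, all $k$ satisfy
$$\Big|\sum_{j<k}(X_j-\mathbb E_jX_j)\Big|\le\lambda\sum_{j<k}\mathbb E_jX_j^2+\Lambda/\lambda.$$
Apply it to $X_j=2\phi(z_j)Y_j(w)-\phi(z_j)^2$ for $\phi\in\mathcal D(w)$, and to $X_j=\phi(z_j)^2$ for $\phi\in\mathcal D_0$. In both cases $|X_j|\le3M|\phi(z_j)|$. With $\lambda=1/(36M^2)$, the deviation is at most $\frac14\Sigma_k(\phi)+36M^2\Lambda$. This proves the bounds on $\sum_{j<k}\phi(z_j)^2$.

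The upper bound on $\ell_k(w)$ follows from $2\phi D_w-\frac34\phi^2\le\frac43D_w^2$. For the lower bound, take an accurate $\phi$ and use (3) together with
$$2\phi D_w-\tfrac54\phi^2\ge\tfrac12D_w^2-\tfrac32(\phi-D_w)^2.$$

Returns lie in $[-M/2,M/2]$. By Hoeffding's inequality, $|\hat v(w)-V_w(\beta)|\le M\sqrt{\Lambda/m}\le\rho$ except with probability $2e^{-\Lambda}$.

Finally, $|\mathcal D_0|\le e^{2L}$ and $|\mathcal W|\le2e^{3L}$. The total failure probability is at most $10e^{4L-\Lambda}=\delta$. □

### 8.2 Proof of Proposition 4

If $\alpha>1$, then $\rho\ge2H$ and the claims are trivial. So assume $\alpha\le1$, which gives $\alpha M\le\rho$. Work on the event of Lemma 18, and abbreviate $V=V_{u_0}$. We bound $F_k$ from both sides.

**Upper bound on $F_k$.** Let $w_k=u_{\phi_k}+f_k$. The function $f_k$ vanishes along $\mu^k$, so Lemma 1(i) gives
$$V_{w_k}(\beta)=\theta V(\mu^k)+\langle\mu^k,|\phi_k|\rangle-\langle\mu^k,D_{w_k}\rangle.$$
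By Lemma 18 and $\eta\Gamma=\rho$,
$$F_k\le\theta V(\mu^k)+\langle\mu^k,|\phi_k|+|D_{w_k}|\rangle-\frac\eta2\big[\Sigma_k(\phi_k)+\Sigma_k(D_{w_k})\big]+O(\rho).$$
Since $H^2d/\eta=m\rho$, Definition 3 and the AM–GM inequality give
$$\sum_k\langle\mu^k,|\chi_k|\rangle\le\frac\eta2\sum_k\Sigma_k(\chi_k)+m\rho.$$
Applying this to $\phi_k$ and to $D_{w_k}$ yields
$$\sum_kF_k\le\theta\sum_kV(\mu^k)+O(m\rho).\tag{4}$$

**Accurate gaps have small loss.** Let $u$ be $u_0$ or some $u_\phi$. Let $g\in\mathcal G(u)$ be accurate, and put $\xi=g-g_u$. Lemma 1(ii) and linearity give $D_{u+g}=D_\xi$. For every $\mu$ and $h$,
$$\mathbb E^\mu|D_\xi(s_h,a_h)|\le\langle\mu\oplus_{h+1}\beta,|\xi|\rangle+\langle\mu\oplus_h\beta,|\xi|\rangle\le2\|\xi\|_*.$$
Thus $\|D_{u+g}\|_*\le2H\alpha\|u\|\le\alpha M$. By (3), Lemma 18 and Lemma 1(ii),
$$\ell_k(u+g)\lesssim\Gamma,\qquad\hat v(u+g)\ge V_u^*-2\rho.\tag{5}$$

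**Lower bound on $F_k$.** Write $D_k=D_{u_0+g_k}$. Since $g_k$ minimizes the loss, (5) and Lemma 18 give $\Sigma_k(D_k)\lesssim\Gamma$.

Choose an accurate $\phi\in\mathcal D(u_0+g_k)$. By (3), $\Sigma_k(\phi)\lesssim\Gamma$, and hence $\sum_{j<k}\phi(z_j)^2\lesssim\Gamma$. Next choose an accurate $f\in\mathcal G(u_\phi)$.

The pair $(\phi,f)$ is available in round $k$. By (5), its objective is at least $V^*_{u_\phi}-O(\rho)$. Since $\|\phi-D_k\|_*\le\rho$,
$$F_k\ge\theta V(\mu)+\langle\mu,|D_k|\rangle-O(\rho)\qquad\text{for every }\mu.\tag{6}$$

**Combining the bounds.** Take $\mu$ optimal in (6) and use (4). This gives $\theta\sum_kR(\mu^k)\lesssim m\rho$.

Inequality (4) also gives $F_{\hat k}\le\theta V^*_{u_0}+O(\rho)$. Together with (6),
$$\langle\mu,|D_{\hat k}|\rangle\le\theta R(\mu)+O(\rho)\qquad\text{for every }\mu.\tag{7}$$

Let $\nu'=\nu\oplus_h\beta'$. The function $g_{\hat k}$ is nonnegative and vanishes on the actions of $\beta'$, so $\langle\nu',g_{\hat k}\rangle\le\langle\nu,g_{\hat k}\rangle$. By Lemma 1(i), the quantity
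$$V(\mu)+\langle\mu,g_{\hat k}\rangle-\langle\mu,D_{\hat k}\rangle$$
is the same for all $\mu$. Comparing $\nu$ with $\nu'$ and using (7),
$$R(\nu')-R(\nu)\le\theta\big[R(\nu)+R(\nu')\big]+O(\rho).$$
Setting $\theta=0$ gives (a). Setting $\theta=1/3$ and rearranging gives (b).

**Regret.** The first epoch costs at most $2H$. In a later epoch of length $m$, the baseline satisfies (b) with the previous epoch's error, which is at most $\sqrt2\rho$.

Taking $\nu$ optimal and $h=1$ shows that each baseline episode costs $O(\rho)$. Taking $\nu=\mu^k$ shows that round $k$ costs at most $2R(\mu^k)+O(\rho)$. The whole epoch therefore costs
$$O(m\rho)=O\Big(H^5\sqrt d\,\big(\sqrt{m\Lambda}+m\sqrt\alpha\big)\Big).$$
A truncated last epoch costs no more than a complete one. Summing over the powers of two up to $K$, with a union bound over epochs, proves (1). □
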